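\documentclass{amsart}

\usepackage{amssymb}
\usepackage{paralist}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{define}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\fa}{{\mathfrak a}}
\newcommand{\fm}{{\mathfrak m}}
\newcommand{\fp}{{\mathfrak p}}
\DeclareMathOperator{\Zar}{Zar}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[Finite Singularities and the Exact Jacobian SDP Relaxation]
{Finite Singularities Are Necessary and Sufficient for the Exact Jacobian SDP
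Relaxation in Dimension at Least Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Guo, Wang and Zhou showed that Nie's Jacobian SDP relaxation is exact when the
constraints have finitely many singular points, and used this to minimize
rational functions. We turn their sufficient condition into a
characterization. If all irreducible components of the feasible set have
dimension at least three, the relaxation is exact for every objective that
attains its minimum if and only if there are finitely many feasible singular
points. When there are infinitely many, it can fail even though every minimizer
is regular. For a single objective, we give a necessary and sufficient
criterion that applies to compact singular sets of any dimension. It yields
exactness for several classes of problems in which the objective takes
infinitely many values on the singular set. The results carry over to rational
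functions.
\end{abstract}

\maketitle

\section{Introduction}\label{sec::intro}

Let $p,q,h_i,g_j\in\RR[x]:=\RR[x_1,\ldots,x_n]$, and suppose that the set
\[
S:=\{x\in\RR^n\mid h_1(x)=\cdots=h_{m_1}(x)=0,\ g_1(x)\ge0,\ldots,g_{m_2}(x)\ge0\}
\]
is nonempty. We are concerned with the rational optimization problem
\begin{equation}\label{pro::rf}
r^*:=\inf\left\{p(x)/q(x)\mid x\in S,\ q(x)\neq0\right\}
\end{equation}
and with the polynomial optimization problem
\begin{equation}\label{pro::poly}
f_{min}:=\min\{f(x)\mid x\in S\}.
\end{equation}
Guo, Wang and Zhou \cite{GWZ} reduce (\ref{pro::rf}) to a problem of type
(\ref{pro::poly}) by homogenization, and solve the latter by the Jacobian SDP
relaxation of Nie \cite{Nie}. This relaxation adds to the constraints certain
equations built from Jacobian minors, and then applies Lasserre's hierarchy
\cite{Las}. It grew out of the gradient and KKT relaxations of \cite{NDS,DNP}.
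It is called {\itshape exact} if it returns $f_{min}$ at a finite order.

The known exactness results restrict the set $\Theta$ of {\itshape singular}
points, that is, feasible points at which the gradients of the active
constraints are linearly dependent. The assumptions of \cite{Nie} force
$\Theta=\emptyset$. Those of \cite[Theorem 3.9]{GWZ} allow finitely many
singular points, counted over $\CC$. Later work of Nie \cite{NieReal} and of
Abril Bucero and Mourrain \cite{ABM} showed that exactness depends only on the
real solutions of the constraints. Baldi and Mourrain \cite{BM} proved flat
truncation when the Jacobian equations have finitely many real solutions. Mai
\cite{Mai} obtained exactness of a variant with Fritz John multipliers when $f$
takes finitely many values on the real singular locus, and gave individual
examples of success and failure without this hypothesis. Mai and Magron
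\cite{MM} handle arbitrary singularities by a different method, which
decomposes the successive singular loci symbolically and solves a separate
program on each piece. For homogenized problems, Huang, Nie and Yuan \cite{HNY}
proved finite convergence under second order optimality conditions. None of
these works determines how far the exactness of the Jacobian relaxation itself
extends.

Our main result answers this question in dimension at least three. Suppose that
every irreducible component of the Zariski closure of $S$ has dimension at
least three. We prove in Theorem \ref{thm::main} that
\[
\text{the Jacobian relaxation is exact for every objective}
\quad\Longleftrightarrow\quad \Theta\ \text{is finite}.
\]
Here and below, an {\itshape objective} is a polynomial that attains its
minimum on $S$. The set $S$ need not be compact. The new implication is the one
from left to right. It says that one arc of singular points, however mild the
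singularities are, destroys exactness for some objective. If the regular points
are dense in $S$, this objective can be chosen so that all of its minimizers
are regular.

A simple instance shows the mechanism. The {\itshape Robinson form}
\begin{equation}\label{eq::robinson}
R(\xi):=\xi_1^6+\xi_2^6+\xi_3^6-\sum_{i\neq j}\xi_i^4\xi_j^2+3\xi_1^2\xi_2^2\xi_3^2
\end{equation}
is nonnegative on $\RR^3$ and vanishes on ten lines that lie on no cubic cone
\cite{Rez}. Without constraints, the Jacobian relaxation for minimizing $R(x)$
is exact. Now add the redundant constraint $x_1^2+x_2^2\ge0$, which makes the
$x_3$-axis singular. The squares in a certificate must vanish on the ten lines,
and so have order at least $8$ at the origin. On the singular axis they must
add up to $R=x_3^6$, which is impossible. The work in the general case is to
produce such a conflict along an arbitrary curve in an arbitrarily singular
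variety.

Our second contribution is a criterion for a single objective. When $\Theta$ is
compact, of any dimension, Theorem \ref{thm::criterion} gives a necessary and
sufficient condition for exactness that involves only the singular points and
the minimizers. It proves exactness in cases where $f(\Theta)$ is infinite. For
instance, the relaxation is exact whenever the minimizers are finite in number
and regular, with no second order condition. It is also exact for all
objectives on a compact surface with a normal crossing double curve, so the
number three in the main result cannot be lowered. In dimension two the answer
depends on the type of the singularities, and we do not give a complete
classification there.

Section \ref{sec::criterion} contains the criterion, and Section
\ref{sec::necessity} the main result. Section \ref{sec::infinite} treats
infinite singular sets. In Section \ref{sec::rf} we apply the results to
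(\ref{pro::rf}) and give examples.

\vspace{8pt}

\paragraph{\bf Notation} We write $[m]=\{1,\ldots,m\}$ and
$|y|^2=\sum_iy_i^2$. The space of real polynomials of degree at most $d$ is
$\RR[x]_d$, and SOS means sum of squares. For $E\subseteq\RR^n$, let
$\cI(E)\subseteq\RR[x]$ be its vanishing ideal and $\Zar(E)$ its Zariski closure
in $\CC^n$. Each irreducible component $X$ of $\Zar(E)$ is defined over $\RR$,
and $E\cap X$ is Zariski dense in $X$. If $E$ is semialgebraic, it contains a
nonempty open subset of the manifold of nonsingular real points of $X$; see
\cite[Sections 2.8 and 3.3]{BCR}. At a nonsingular point $u$ of a given complex
curve, $\ord_ua$ is the vanishing order of the restriction of $a$ to that
curve.

\section{An Exactness Criterion for the Jacobian SDP
Relaxation}\label{sec::criterion}

We first describe the relaxation without any assumption on the constraints and
express its exactness algebraically. Then we show that, for compact $\Theta$,
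the regular critical points other than the minimizers play no role.

\subsection{The relaxation and its feasible set}

For an objective $f$, put
\[
F:=f-f_{min},\qquad Z:=\{u\in S\mid F(u)=0\}.
\]
For $J\subseteq[m_2]$, let $B^J=[\nabla f\ \ \nabla h\ \ \nabla g_J]$ be the
matrix whose columns are the gradients of $f$, of all $h_i$, and of the $g_j$
with $j\in J$. When $m_1+|J|\le n-1$, choose real polynomials $\eta^J_i$ whose
common zeros are the points where these columns are dependent, for example the
maximal minors. Let $\varphi_1,\ldots,\varphi_r$ be the list of all products
$\eta_i^J\prod_{j\notin J}g_j$. The list is empty if $m_1\ge n$.

Let $I$ be the ideal generated by the $h_i$ and the $\varphi_i$, and let
\[
P:=\Big\{\sum_{\nu\in\{0,1\}^{m_2}}\sigma_\nu g_\nu\ \Big|\ \sigma_\nu\
\text{is SOS}\Big\},\qquad g_\nu:=g_1^{\nu_1}\cdots g_{m_2}^{\nu_{m_2}},
\]
be the preordering generated by the $g_j$. Their truncations $I^{(N)}$ and
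$P^{(N)}$ are obtained by requiring each summand to have degree at most $2N$.
For $2N\ge\deg f$, the Jacobian relaxation of order $N$ is the pair of
semidefinite programs
\[
\begin{aligned}
f_N^{(1)}&:=\inf\{\Lambda(f)\mid \Lambda(1)=1,\ \Lambda=0\text{ on }I^{(N)},\
\Lambda\ge0\text{ on }P^{(N)}\},\\
f_N^{(2)}&:=\sup\{\gamma\mid f-\gamma\in I^{(N)}+P^{(N)}\},
\end{aligned}
\]
where $\Lambda$ ranges over the linear functionals on $\RR[x]_{2N}$. Imposing
the equations through localizing matrices, as in \cite{Nie,GWZ}, shifts the
order by at most one and affects nothing below.

\begin{define}
The relaxation is {\itshape exact} for $f$ if $f_N^{(1)}=f_N^{(2)}=f_{min}$ for
all large $N$. For $u\in S$, let $J(u)=\{j\mid g_j(u)=0\}$. The point $u$ is
{\itshape singular} if the columns of $[\nabla h(u)\ \ \nabla g_{J(u)}(u)]$ are
dependent, and {\itshape regular} otherwise. We put
\[
\Theta:=\{u\in S\mid u\text{ is singular}\},\qquad
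Y:=\{u\in S\mid\varphi_1(u)=\cdots=\varphi_r(u)=0\}.
\]
\end{define}

The next two lemmas are known in closely related forms. See
\cite{Nie,GWZ,ABM} for the first and \cite{NieReal,ABM,BM} for the second. We
include proofs because we need them with no side conditions.

\begin{lemma}\label{lem::Y}
We have $\Theta=S\cap\Zar(\Theta)$ and $\Theta\cup Z\subseteq Y$. The set
$f(Y\setminus\Theta)$ is finite.
\end{lemma}
\begin{proof}
A point of $S$ is singular exactly when the columns of
\[
\begin{bmatrix}\nabla h&\nabla g\\ 0&\operatorname{diag}(g)\end{bmatrix}
\]
are dependent there. This condition is Zariski closed, which gives the first
claim.

Next, $u\in S$ lies in $Y$ if and only if the columns of $B^{J(u)}(u)$ are
dependent. Indeed, the products attached to $J$ vanish at $u$ automatically
unless $J\supseteq J(u)$. If $m_1+|J(u)|\ge n$, no such $J$ occurs, and both
conditions hold. Otherwise $J=J(u)$ occurs, and dependence for $J(u)$ implies
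dependence for every larger set. In particular $\Theta\subseteq Y$.

The regular points with a given active set $J$ form a smooth semialgebraic
manifold $M_J$, and $Y\cap M_J$ is the critical set of $f|_{M_J}$. Hence $Y$
contains every regular minimizer. By the semialgebraic Sard theorem,
$f(Y\cap M_J)$ is finite.
\end{proof}

Since $Z\subseteq Y$, we always have $f_N^{(2)}\le f_N^{(1)}\le f_{min}$.

\begin{lemma}\label{lem::algebraic}
If $F\in P+\cI(Y)$, the relaxation is exact for $f$. Otherwise
$f_N^{(1)}<f_{min}$ for every $N$.
\end{lemma}
\begin{proof}
Let $F=s+a$ with $s\in P$ and $a\in\cI(Y)$. The Positivstellensatz
\cite[Corollary 4.4.3]{BCR} gives $k\ge1$ and $s'\in P$ with $a^{2k}+s'\in I$.
For $\varepsilon>0$,
\[
F+\varepsilon=s+\varepsilon\Big(1+\frac a\varepsilon+
\Big(\frac a\varepsilon\Big)^{2k}\Big)+\varepsilon^{1-2k}s'
-\varepsilon^{1-2k}(a^{2k}+s').
\]
The univariate polynomial $1+t+t^{2k}$ is nonnegative, hence SOS. So
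$F+\varepsilon\in I^{(N)}+P^{(N)}$ with $N$ independent of $\varepsilon$, and
the relaxation is exact.

Now let $F\notin P+\cI(Y)$ and fix $N$. Let $V$ be the space of functions on $Y$
given by $\RR[x]_{2N}$, and let $K\subseteq V$ be the image of $P^{(N)}$. We
claim that $K$ is closed. Choose a finite set $E\subseteq Y$ on which no
nonzero element of $V$ vanishes identically. Let $V_\nu$ be the space of
functions $a\sqrt{g_\nu}$ on $Y$ with $a\in\RR[x]$ and $\deg(a^2g_\nu)\le2N$.
For $e\in V_\nu$ we have $e^2\in V$, so $\sum_{u\in E}e(u)^2$ is a positive
definite form on $V_\nu$. The elements of $K$ are the sums
$\sum_\nu\sum_{i\le\dim V_\nu}e_{\nu i}^2$ with $e_{\nu i}\in V_\nu$. Along a
convergent sequence in $K$ the $e_{\nu i}$ therefore stay bounded, and passing
to a subsequence proves the claim.

As $F\notin K$, some functional $\Lambda$ on $V$ is nonnegative on $K$ and has
$\Lambda(F)<0$. Add to it the evaluation at a minimizer and rescale so that
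$\Lambda(1)=1$. The result is feasible for $f_N^{(1)}$ and satisfies
$\Lambda(f)<f_{min}$.
\end{proof}

\subsection{Reduction to singular points and minimizers}

We use Schm\"udgen's theorem \cite{Schm}: if finitely many polynomials have a
compact common nonnegativity set, then every polynomial that is positive on
this set lies in the preordering they generate. We also use the following lemma
of Kuhlmann, Marshall and Schwartz.

\begin{lemma}{\upshape\cite[Lemma 2.1]{KMS}}\label{lem::basic}
Let $a,b$ be real polynomials that generate the unit ideal and are nonnegative
on a compact set $K$. Then $\sigma a+\tau b=1$ for some polynomials
$\sigma,\tau$ that are positive on $K$.
\end{lemma}
\begin{proof}
Let $\alpha a+\beta b=1$, and put $\sigma=\alpha+wb$ and $\tau=\beta-wa$. For
the continuous function $w=(\beta-\alpha)/(a+b)$ on $K$, both are equal to
$1/(a+b)>0$. Now approximate $w$ uniformly by a polynomial.
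\end{proof}

\begin{define}
Let $X_f$ be the union of those irreducible components of $\Zar(\Theta)$ on
which $f$ is not constant, and let $\Theta_f:=S\cap X_f$.
\end{define}

By Lemma \ref{lem::Y}, $\Theta_f$ is a closed subset of $\Theta$. It is Zariski
dense in $X_f$, and it consists of the real points of $X_f$ at which all $g_j$
are nonnegative. It is empty exactly when $f(\Theta)$ is finite.

\begin{theorem}\label{thm::criterion}
Let $f$ be an objective for which $\Theta_f$ is compact. The following are
equivalent:
\begin{enumerate}[\upshape (a)]
\item the Jacobian relaxation is exact for $f$;
\item $F\in P+\cI(\Theta_f\cup Z)$;
\item there are $s\in P$ and $b\in\RR[x]$ such that $s=0$ on $Z$ and
$F=s+bF^2$ on $\Theta_f$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemmas \ref{lem::Y} and \ref{lem::algebraic} give (a)$\Rightarrow$(b). Taking
$b=0$ gives (b)$\Rightarrow$(c).

(c)$\Rightarrow$(b). On $\Theta_f$ we have $F(1-bF)=s\ge0$. Hence $1-bF\ge0$
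on $\Theta_f$, both where $F>0$ and where $F=0$. Lemma \ref{lem::basic} gives
$\sigma F+\tau(1-bF)=1$ with $\sigma,\tau>0$ on $\Theta_f$. By Schm\"udgen's
theorem, $\sigma$ and $\tau$ agree on $\Theta_f$ with some $\sigma',\tau'\in P$.
Thus $F=\sigma'F^2+\tau's$ on $\Theta_f$. Both sides vanish on $Z$.

(b)$\Rightarrow$(a). By Lemma \ref{lem::Y} and the definition of $X_f$, the
set $F(Y\setminus\Theta_f)$ is finite. Let $\chi(t)=\prod_c(t-c)$, where $c$
runs over its positive elements. Then $\chi(F)$ vanishes on
$Y\setminus(\Theta_f\cup Z)$. Since $F$ is bounded on $Y$, we can fix
$M>\sup_YF$. Consider the preordering
\[
T:=\{a\in\RR[t]\mid a(F)\in P+\cI(Y)\}
\]
of the univariate ring $\RR[t]$. Multiplying (b) by $\chi(F)^2$ gives
$t\chi^2\in T$. By Schm\"udgen's theorem $M-F\in P+\cI(\Theta_f)$, and
multiplying by $F^2\chi(F)^2$ gives $t^2\chi^2(M-t)\in T$. The roots of $\chi$
lie in $(0,M)$, so the common nonnegativity set of these two elements of $T$ is
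$[0,M]$. Hence $T$ contains every polynomial that is positive on $[0,M]$.

Since $\chi(0)\neq0$, Lemma \ref{lem::basic} now gives $\sigma t+\tau\chi^2=1$
with $\sigma,\tau\in T$. Therefore $t=\sigma t^2+\tau t\chi^2\in T$. This means
$F\in P+\cI(Y)$, and Lemma \ref{lem::algebraic} applies.
\end{proof}

The idea of working modulo $F^2$, as in (c), is due to Scheiderer \cite{Sch05}.
Note that neither $Z$ nor $Y$ has to be compact here.

\begin{cor}\label{cor::finite}
If $f(\Theta)$ is finite, the Jacobian relaxation is exact for $f$.
\end{cor}
\begin{proof}
Here $\Theta_f=\emptyset$, and (b) holds because $F\in\cI(Z)$.
\end{proof}

\begin{remark}
The hypotheses of \cite[Theorem 3.9]{GWZ} imply that $\Theta$ is finite. So the
exactness statement of that theorem belongs to the case $\Theta_f=\emptyset$ of
Theorem \ref{thm::criterion}. Corollary \ref{cor::finite} is the counterpart,
without multipliers, of \cite[Theorem 1]{Mai}.
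\end{remark}

\section{Necessity of Finite Singularities}\label{sec::necessity}

In this section we construct, from any arc of singular points in a component of
dimension at least three, an objective for which the relaxation fails. We pull
back the Robinson form so that the Zariski closure of the minimizers meets the
singular curve to high order at a {\itshape nonreal} point. Obstructions to
sums of squares at nonreal points appear in the work of Plaumann \cite{Pla} on
reducible curves and of Benoist \cite{Ben} on bad points. Benoist also exploits
the gap between the square and the symbolic square of an ideal, which underlies
our argument as well.

\subsection{Construction of an objective}

Let $\cZ$ be the set of the ten vectors
\[
(1,\pm1,\pm1),\quad(1,\pm1,0),\quad(1,0,\pm1),\quad(0,1,\pm1).
\]
They are zeros of the form (\ref{eq::robinson}). No nonzero cubic form vanishes
on $\cZ$. To check this classical fact, note that the ten lines are permuted by
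sign changes of the coordinates. So it suffices to consider $\xi_1\xi_2\xi_3$
and, by symmetry, $\xi_1(a\xi_1^2+b\xi_2^2+c\xi_3^2)$. The first is nonzero at
$(1,1,1)$. For the second, $a+b=a+c=a+b+c=0$ forces $a=b=c=0$. Writing
$\fp_z\subset\CC[\xi]$ for the ideal of the line $\CC z$, we conclude that
\begin{equation}\label{eq::nocubic}
\bigcap_{z\in\cZ}\fp_z\subseteq\langle\xi_1,\xi_2,\xi_3\rangle^4.
\end{equation}

In this subsection, $X$ is an irreducible component of $\Zar(S)$ such that
\[
k:=\dim X\ge3\qquad\text{and}\qquad X\cap\Theta\ \text{is infinite}.
\]
We fix the following data.

\begin{enumerate}[\upshape (1)]
\item A real affine map $\pi:\CC^n\to\CC^k$ whose restriction to $X$ is finite
(Noether normalization). Thus $\cB:=\CC[X]$ is a finite module over its subring
$\cA:=\CC[y_1,\ldots,y_k]$.

\item A set $U\subseteq S$, open in the manifold of nonsingular real points of
$X$, which $\pi$ maps diffeomorphically onto an open ball $D\subset\RR^k$. We
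take $U$ so small that each $g_j$ is either identically zero on $X$ or positive
on $U$. If $X\not\subseteq\Zar(\Theta)$, then $\pi(X\cap\Theta)$ has dimension
less than $k$, and we also arrange that $D\cap\pi(X\cap\Theta)=\emptyset$.
After a translation, $D$ is centered at the origin.

\item An irreducible complex curve $\Gamma\subseteq X$ with $\Gamma\cap\Theta$
infinite. One can take a component of the Zariski closure of a semialgebraic
arc in $X\cap\Theta$.

\item A nonsingular point $u\in\Gamma$ at which $\pi|_\Gamma$ is an immersion
and such that $v:=\pi(u)\notin\RR^k$. It exists because $\pi|_\Gamma$ is not
constant, and a nonconstant holomorphic function is not real valued.
\end{enumerate}
Let $\fm\subset\cA$ be the maximal ideal of $v$. Orders $\ord_u$ are taken
along $\Gamma$.

The variety $X$ may be very singular at $u$. The next lemma shows that this
costs only a bounded amount of vanishing order.

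\begin{lemma}\label{lem::trace}
There is an integer $c\ge0$ with the following property. Let $e\ge c$, and let
$C\subseteq\CC^k$ be an algebraic set whose ideal is contained in $\fm^e$. Then
every $a\in\cB$ that vanishes on $X\cap\pi^{-1}(C)$ satisfies
$\ord_ua\ge e-c$.
\end{lemma}
\begin{proof}
Choose $b_1,\ldots,b_\delta\in\cB$ that form a basis of the fraction field of
$\cB$ over that of $\cA$, and let $\Tr$ be the trace of this field extension.
Since $\cA$ is integrally closed and the trace form is nondegenerate,
\[
\iota:\cB\to\cA^\delta,\qquad\iota(a)=(\Tr(ab_1),\ldots,\Tr(ab_\delta)),
\]
is a well defined injective $\cA$-linear map. The Artin--Rees lemma gives $c$
such that
\[
\iota(\cB)\cap\fm^e\cA^\delta\subseteq\fm^{e-c}\iota(\cB)
\qquad\text{for all }e\ge c.
\]

Let $a$ vanish on $X\cap\pi^{-1}(C)$, and let $\mathfrak n\subset\cA$ be the
maximal ideal of a point of $C$. Then $ab_i\in\sqrt{\mathfrak n\cB}$. By
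\cite[5.14 and 5.15]{AM}, the nonleading coefficients of the minimal polynomial
of $ab_i$ lie in $\mathfrak n$, so $\Tr(ab_i)\in\mathfrak n$. Thus each
$\Tr(ab_i)$ vanishes on $C$ and lies in $\fm^e$. It follows that
$a\in\fm^{e-c}\cB$. The elements of $\fm$ vanish at $u$, so $\ord_ua\ge e-c$.
\end{proof}

For a triple $\ell=(\ell_1,\ell_2,\ell_3)$ of polynomials in $y$ and for
$z\in\cZ$, put
\[
C_z:=\{y\in\CC^k\mid\ell(y)\in\CC z\},\qquad X_z:=X\cap\pi^{-1}(C_z).
\]
The set $C_z$ is defined by two linear combinations of $\ell_1,\ell_2,\ell_3$,
namely two linear generators of $\fp_z$ evaluated at $\ell$.

\begin{lemma}\label{lem::ell}
For every integer $\mu\ge1$ there are $\ell_1,\ell_2,\ell_3\in\RR[y]$ such that
\begin{enumerate}[\upshape (a)]
\item all real zeros of $R(\ell)$ lie in $D$;
\item $U\cap X_z$ is nonempty and Zariski dense in $X_z$, for each $z\in\cZ$;
\item $\ord_uR(\ell\circ\pi)=6\mu$;
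\item the ideal of $\bigcup_{z\in\cZ}C_z$ is contained in $\fm^{4\mu}$.
\end{enumerate}
\end{lemma}
\begin{proof}
{\itshape Step 1: a linear system.} Write $v=v'+\sqrt{-1}\,v''$ with
$v',v''\in\RR^k$, and put
\[
\omega(y):=|y-v'|^2+|v''|^2.
\]
This polynomial is positive on $\RR^k$. Let $\fa\subset\RR[y]$ be generated by
$\omega$ and the affine linear forms that vanish on the line $v'+\RR v''$. We
have $\omega(v'+tv'')=(t^2+1)|v''|^2$. Hence the complex zeros of $\fa$ are $v$
and $\bar v$, and $\fa\cA_\fm=\fm\cA_\fm$. Let
\[
L:=\fa^\mu\cap\RR[y]_{2\mu+2}.
\]
This space contains generators of $\fa^\mu$, and it contains
$\omega^\mu\RR[y]_2$. So the linear system $L\otimes\CC$ has only the base
points $v,\bar v$, and its map to projective space is injective on
$\{\omega\neq0\}$. Composing with $\pi$ gives a morphism on
$X^\circ:=X\setminus\pi^{-1}\{v,\bar v\}$ whose image has dimension $k\ge3$.
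The set $X\setminus X^\circ$ is finite.

\smallskip
{\itshape Step 2: open conditions.} Consider the triple
\[
\ell^0:=\omega^\mu\cdot(|y|^2-\varepsilon^2,\ \varepsilon y_1,\ \varepsilon y_2)
\in L^3.
\]
With $y=\varepsilon w$ we have
$R(\ell^0)=\varepsilon^{12}\omega^{6\mu}R(|w|^2-1,w_1,w_2)$. Since
$R(1,0,0)=1$, the real zeros $w$ of the last factor form a bounded set. Fix
$\varepsilon>0$ so small that (a) holds for $\ell^0$. The highest degree form
of $R(\ell^0)$ is $|y|^{12\mu+12}$. Therefore
$R(\ell^0)/(1+|y|^2)^{6\mu+6}$ has a positive lower bound on
$\RR^k\setminus D$, and (a) holds for all $\ell\in L^3$ near $\ell^0$.

Let $z\in\cZ$, so that $z_2^2+z_3^2>0$. For $\ell=\ell^0$, the two equations of
$C_z$ are, up to factors that are positive on $\RR^k$,
\[
z_3w_1-z_2w_2=0,\qquad(z_2^2+z_3^2)(|w|^2-1)-z_1(z_2w_1+z_3w_2)=0.
\]
In $\RR^k$ they describe a hyperplane through the origin and a sphere that has
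the origin in its interior. These meet transversally. Their common points are
zeros of $R(\ell^0)$ and so lie in $D$. By the implicit function theorem,
$C_z\cap D$ contains a manifold of dimension $k-2$ for all $\ell\in L^3$ near
$\ell^0$.

\smallskip
{\itshape Step 3: generic conditions.} If $\ell$ is general in
$(L\otimes\CC)^3$, the two equations of each $C_z$ are a general pair in
$L\otimes\CC$. Hence the following hold on a nonempty Zariski open set of
triples.
\begin{enumerate}[\upshape (i)]
\item Each $X_z\cap X^\circ$ is irreducible. This is Bertini's theorem
\cite[Theorem 3.3.1]{Laz}: under a morphism from an irreducible variety to
projective space, the preimage of a general linear subspace is irreducible if
its codimension is less than the dimension of the image.
\item Away from $v$ and $\bar v$, the two equations of each $C_z$ have
independent differentials on $C_z$, and $\ell_1,\ell_2,\ell_3$ have independent
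differentials on their common zero set. This is Bertini's smoothness theorem.
\item Property (c) holds. Indeed, $L$ generates $\fm^\mu\cA_\fm$ and
$\pi|_\Gamma$ is an immersion at $u$. So all elements of $L\otimes\CC$ have
order at least $\mu$, and the coefficient of order $\mu$ is a nonzero linear
functional on $L\otimes\CC$. The three coefficients of a general triple are
then not a zero of $R$.
\end{enumerate}
A neighborhood of $\ell^0$ in $L^3$ is Zariski dense in $(L\otimes\CC)^3$. We
can thus fix a real triple $\ell$ with all the properties of Steps 2 and 3.

\smallskip
{\itshape Step 4: proof of {\upshape(b)} and {\upshape(d)}.} By (ii) and the
finiteness of $\pi|_X$, we have $\dim X_z\le k-2$. As $X_z$ is cut out of $X$
by two equations, all its components have dimension $k-2\ge1$. They all meet
$X^\circ$, so $X_z$ is irreducible by (i). By Step 2, $U\cap X_z$ contains a
real manifold of dimension $k-2$. This proves (b).

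By (ii) and $k\ge3$, the common zero set of $\ell_1,\ell_2,\ell_3$ has
codimension three at $v$. Hence the map of regular local rings
$\CC[\xi]_{\langle\xi\rangle}\to\cA_\fm$ that sends $\xi_i$ to $\ell_i$ is flat
\cite[Theorem 23.1]{Mat}. The ring $\cA_\fm/\fp_z\cA_\fm$ is a complete
intersection of positive dimension. It is generically reduced by (ii), and
therefore reduced. So a polynomial that vanishes on every $C_z$ lies in
\[
\bigcap_{z\in\cZ}\fp_z\cA_\fm=\Big(\bigcap_{z\in\cZ}\fp_z\Big)\cA_\fm
\subseteq\langle\ell_1,\ell_2,\ell_3\rangle^4\cA_\fm\subseteq\fm^{4\mu}\cA_\fm.
\]
The equality holds by flatness \cite[Theorem 7.4]{Mat}, and the first inclusion
by (\ref{eq::nocubic}). Since $\cA\cap\fm^{4\mu}\cA_\fm=\fm^{4\mu}$, this
proves (d).
\end{proof}

\begin{theorem}\label{thm::failure}
Suppose that some irreducible component $X$ of $\Zar(S)$ has dimension at least
three and contains infinitely many points of $\Theta$. Then there is an
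objective $f$, nonnegative on $\RR^n$ and with $f_{min}=0$, such that
$f\notin P+\cI(\Theta\cup Z)$. Consequently
\[
f_N^{(2)}\le f_N^{(1)}<f_{min}\qquad\text{for every }N.
\]
If $X\not\subseteq\Zar(\Theta)$, then $f$ can be chosen so that all its
minimizers are regular.
\end{theorem}
\begin{proof}
Take $c$ from Lemma \ref{lem::trace}, fix $\mu>c$, and take $\ell$ from Lemma
\ref{lem::ell}. Let $\psi_1,\ldots,\psi_l$ be real generators of the ideal of
$X$, and put
\[
f:=R(\ell\circ\pi)+\psi_1^2+\cdots+\psi_l^2.
\]
Then $f\ge0$ on $\RR^n$, and $f$ vanishes on the nonempty sets
$U\cap X_z\subseteq S$. So $f_{min}=0$. By Lemma \ref{lem::ell}(a) we have
$Z\subseteq X\cap\pi^{-1}(D)$. The last assertion now follows from the choice
of $D$.

Suppose that $f=\sum_{\nu,i}g_\nu a_{\nu i}^2$ on $\Theta\cup Z$, with
$a_{\nu i}\in\RR[x]$. Since $\Gamma\cap\Theta$ is infinite, this identity holds
on all of $\Gamma$. The terms with $g_\nu\equiv0$ on $X$ vanish on $\Gamma$.
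For any other $\nu$ we have $g_\nu>0$ on $U$. At a point of $U\cap X_z$ the
terms are nonnegative and their sum is zero, so $a_{\nu i}$ vanishes on
$U\cap X_z$. By Lemma \ref{lem::ell}(b), it vanishes on $X_z$ for every
$z\in\cZ$. Lemma \ref{lem::ell}(d) and Lemma \ref{lem::trace} give
$\ord_ua_{\nu i}\ge4\mu-c$. Using Lemma \ref{lem::ell}(c), we obtain
\[
6\mu=\ord_uf\ge2(4\mu-c),
\]
which contradicts $\mu>c$. Hence $f\notin P+\cI(\Theta\cup Z)$. Lemmas
\ref{lem::Y} and \ref{lem::algebraic} finish the proof.
\end{proof}

\subsection{The characterization}

\begin{theorem}\label{thm::main}
Suppose that every irreducible component of $\Zar(S)$ has dimension at least
three. Then the following are equivalent:
\begin{enumerate}[\upshape (a)]
\item $\Theta$ is finite;
\item the Jacobian relaxation is exact for every objective;
\item for every objective $f$ there is an $N$ with $f_N^{(1)}=f_{min}$.
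\end{enumerate}
If the regular points are dense in $S$, they are also equivalent to
\begin{enumerate}
\item[\upshape (d)] the Jacobian relaxation is exact for every objective whose
minimizers are all regular.
\end{enumerate}
\end{theorem}
\begin{proof}
Corollary \ref{cor::finite} gives (a)$\Rightarrow$(b), and (b) implies (c) and
(d). If $\Theta$ is infinite, some component $X$ of $\Zar(S)$ contains
infinitely many of its points. Then (c) fails by Theorem \ref{thm::failure}.

The points of $S$ that lie on no component other than $X$ form a nonempty open
subset of $S$. If the regular points are dense, this subset contains one of
them. Then $X\not\subseteq\Zar(\Theta)$ by Lemma \ref{lem::Y}, and (d) fails by
Theorem \ref{thm::failure}.
\end{proof}

\begin{remark}\label{rem::dense}
Suppose that the regular points are dense in $S$. Near a regular point, $S$ is
a manifold with corners of dimension $n-m_1$, and the complex zero set of $h$
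is a manifold of the same dimension. So every component of $\Zar(S)$ has
dimension $n-m_1$. Moreover $\dim\Theta<n-m_1$, so $\Theta$ is automatically
finite if $n-m_1\le1$. Hence (a) and (b) are equivalent whenever $\dim S\neq2$.
\end{remark}

\section{Exactness with Infinite Singularities}\label{sec::infinite}

By Theorem \ref{thm::main}, an exactness theorem for infinite $\Theta$ must
restrict either the objective or the dimension. We derive results of both kinds
from Theorem \ref{thm::criterion}.

\subsection{Finitely many minimizers}

We need Scheiderer's local-global principle \cite[Corollary 3.17]{Sch03}. Let
$T$ be a finitely generated preordering in the coordinate ring of an affine
variety over $\RR$, with compact nonnegativity set $K$. Let $a\ge0$ on $K$ have
finitely many zeros in $K$. The principle says that $a\in T$ if, at each of
these zeros, $a$ lies in the preordering generated by $T$ in the completed
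local ring.

\begin{theorem}\label{thm::local}
Suppose that $\Theta_f$ is compact and $Z$ is finite. The Jacobian relaxation
is exact for $f$ if and only if, for each $u\in Z\cap\Theta_f$, the polynomial
$F$ lies in the preordering generated by $g_1,\ldots,g_{m_2}$ in
\[
\RR[[x-u]]\,/\,\cI(\Theta_f)\RR[[x-u]].
\]
\end{theorem}
\begin{proof}
Necessity follows from Theorem \ref{thm::criterion}(b). For sufficiency, apply
the local-global principle to the variety $X_f\cup Z$ and the compact set
$K=\Theta_f\cup Z$. The zero set of $F$ in $K$ is $Z$. At a point of
$Z\cap\Theta_f$ the completed local ring is the one in the statement. A point
of $Z\setminus\Theta_f$ is not on $X_f$, so its local ring is $\RR$ and $F$ is
zero there. This gives Theorem \ref{thm::criterion}(b).
\end{proof}

\begin{cor}\label{cor::local}
Suppose that $\Theta$ is compact and $Z$ is finite. Assume that each singular
minimizer $u$ is a nonsingular point of the variety $\Zar(\Theta)$. Let $J'(u)$
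be the set of $j\in J(u)$ for which $g_j$ is not identically zero on
$\Zar(\Theta)$ near $u$. Assume also that one of the following holds at each
such $u$:
\begin{enumerate}[\upshape (a)]
\item $\Zar(\Theta)$ has dimension at most two at $u$, and the differentials
of the $g_j$ with $j\in J'(u)$ are independent on its tangent space;
\item $J'(u)=\emptyset$, and the Hessian of $f|_\Theta$ at $u$ is positive
definite.
\end{enumerate}
Then the Jacobian relaxation is exact for $f$. In particular, it is exact if
$\Theta$ is compact, $Z$ is finite and $Z\cap\Theta=\emptyset$.
\end{cor}
\begin{proof}
Let $u\in Z\cap\Theta_f$. Only one component of $\Zar(\Theta)$ passes through
$u$, so $X_f$ and $\Zar(\Theta)$ agree near $u$. The ring in Theorem
\ref{thm::local} is then a power series ring in local analytic coordinates $t$
of $\Zar(\Theta)$.

In case (b), $F$ is SOS in this ring by the Morse lemma. In case (a), take the
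$g_j$ with $j\in J'(u)$ as the first coordinates $t_1,\ldots,t_l$. Substituting
$t_i^2$ for $t_i$, for $i\le l$, turns $F$ into a nonnegative analytic germ in
at most two variables. Such a germ is SOS \cite{BR}. Averaging the
representation over the sign changes of $t_1,\ldots,t_l$ shows that $F$ lies in
the preordering generated by $t_1,\ldots,t_l$.
\end{proof}

The dimension bound in (a) is sharp. The proof is an argument of Scheiderer
\cite{Sch00}, applied to $\Theta$.

\begin{prop}\label{prop::dim3}
If $\dim\Theta\ge3$, there is an objective with a unique minimizer for which
the Jacobian relaxation is not exact.
\end{prop}
\begin{proof}
Let $X$ be a component of $\Zar(\Theta)$ of dimension at least three. Choose a
nonsingular real point $u$ of $X$ such that all real points of $X$ near $u$ lie
in $\Theta$, and such that each $g_j$ is identically zero on $X$ or positive at
$u$. Let $y_1,y_2,y_3$ be real affine linear forms that vanish at $u$ and are
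part of a local coordinate system of $X$. Put $f=R(y_1,y_2,y_3)+|x-u|^8$. Its
only minimizer is $u$. If $f\in P+\cI(Y)$, then $f$ is a sum of squares of real
analytic germs on $X$ at $u$. Taking lowest order terms shows that $R$ is a sum
of squares of cubic forms. These forms would vanish on $\cZ$, which is
impossible.
\end{proof}

\subsection{Curves of singular points}

For equality constraints and a nonsingular curve of singular points, the
comparison of orders used in Theorem \ref{thm::failure} is the only
obstruction. The set of minimizers is now arbitrary.

\begin{theorem}\label{thm::curve}
Suppose that $m_2=0$, that $X_f$ is a nonsingular complex curve, not
necessarily connected, and that $\Theta_f$ is compact. The Jacobian relaxation
is exact for $f$ if and only if
\begin{equation}\label{eq::orders}
\ord_uF\ \ge\ 2\min_{a\in\cI(Z)}\ord_ua
\qquad\text{at every complex point }u\in X_f.
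\end{equation}
\end{theorem}
\begin{proof}
If the relaxation is exact, then $F=\sum_ia_i^2$ on $\Theta_f\cup Z$. The $a_i$
lie in $\cI(Z)$ and the identity extends to $X_f$. This gives
(\ref{eq::orders}).

Conversely, assume (\ref{eq::orders}). Since $F$ is not constant on any
component of $X_f$, the ring $Q:=\RR[x]/(\cI(\Theta_f)+\langle F^2\rangle)$ is
a finite product of local Artinian rings. There is one factor for each real
zero of $F$ on $X_f$ and one for each conjugate pair of nonreal zeros. By
(\ref{eq::orders}), in the corresponding local ring of $\RR[x]/\cI(\Theta_f)$
we can write $F=a^2b$ with $a\in\cI(Z)$.

At a real zero, $b$ is nonnegative on the nearby real points of $X_f$. So it
has even order and a positive leading coefficient, and it is a square in the
factor of $Q$. At a nonreal zero, $-1$ is a square in the factor by Hensel's
lemma. So $b=(\frac{b+1}2)^2-(\frac{b-1}2)^2$ is SOS there. Combining the
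factors, we see that $F$ is a sum of squares of elements of $\cI(Z)Q$. Lifting
these elements to $\cI(Z)$ gives Theorem \ref{thm::criterion}(c).
\end{proof}

\begin{cor}\label{cor::surface}
Suppose that $m_2=0$, that $n-m_1=2$, that the regular points are dense in $S$,
and that $\Theta$ is compact. Assume that, near each complex point of
$\Zar(\Theta)$, the pair $(\Zar(S),\Zar(\Theta))$ is analytically isomorphic to
the pair $(\{t_1t_2=0\},\{t_1=t_2=0\})$ in $\CC^3$. Then the Jacobian
relaxation is exact for every objective.
\end{cor}
\begin{proof}
By Corollary \ref{cor::finite} we may assume $X_f\neq\emptyset$. We check
(\ref{eq::orders}) at $u\in X_f$, using coordinates $(t_1,t_2,t)$ centered at
$u$. There is nothing to prove if $u\notin\Zar(Z)$. If $u$ is an isolated point
of $\Zar(Z)$, then $u\in Z$ and the minimum in (\ref{eq::orders}) is $1$. In
this case $\ord_uF\ge2$, because $F\ge0$ on $\Theta$.

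Now let $u$ be a nonisolated point of $\Zar(Z)$. Since $F$ is not constant on
the $t$-axis, the germ of $\Zar(Z)$ does not contain this axis. So it contains
neither plane, and it is a union of curves. Each component $C$ of $\Zar(Z)$
through $u$ contains infinitely many regular minimizers. At these points the
$\nabla h_i$ are independent and $\nabla F$ lies in their span. The same then
holds at a general complex point of $C$. Hence the restriction of $F$ to
$\Zar(S)$ vanishes to order at least two along $C$.

For $i=1,2$, let $a_i(t_i,t)$ be a reduced equation of the branches of
$\Zar(Z)$ in the $(t_i,t)$-plane, with $a_i=1$ if there are none. On that plane
$a_i^2$ divides $F$. Let $e$ be the larger of the orders of $a_1(0,t)$ and
$a_2(0,t)$. Then $\ord_uF\ge2e$. The two holomorphic functions
$a_i(t_i,t)\,t^e/a_i(0,t)$ both equal $t^e$ on the axis. So they glue to a
holomorphic germ on $\{t_1t_2=0\}$, which vanishes on $\Zar(Z)$ and has order
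$e$ on the axis. The ideal of an algebraic set generates the ideal of its
analytic germ. Therefore the minimum in (\ref{eq::orders}) is at most $e$.
\end{proof}

\section{Application to Minimizing Rational Functions}\label{sec::rf}

We now transfer the results to (\ref{pro::rf}), and then illustrate the role of
the hypotheses.

\subsection{The homogenized problem}

Let $\tilde x=(x_0,x)$ and $d=\max\{\deg p,\deg q\}\ge1$. Put
$\tilde p=x_0^dp(x/x_0)$ and $\tilde q=x_0^dq(x/x_0)$, and let $h_i^{hom}$ and
$g_j^{hom}$ be the homogenizations of the constraints. They define the cone
\[
\widetilde S:=\{\tilde x\in\RR^{n+1}\mid h_i^{hom}(\tilde x)=0\ (i\in[m_1]),\
g_j^{hom}(\tilde x)\ge0\ (j\in[m_2]),\ x_0\ge0\}.
\]
The reformulation of (\ref{pro::rf}) in \cite{GWZ} is
\begin{equation}\label{pro::homo}
s^*:=\inf\{\tilde p(\tilde x)\mid\tilde x\in\widetilde S,\ \tilde q(\tilde x)=1\}.
\end{equation}
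We call $(p,q)$ {\itshape admissible} if $s^*$ is attained and equals $r^*$.
Sufficient conditions are given in \cite[Theorems 2.3 and 2.7]{GWZ}. For an
admissible pair, an exact Jacobian relaxation of (\ref{pro::homo}) returns
$r^*$. Let $\widetilde\Theta$ be the set of nonzero singular points of
$\widetilde S$ with respect to the constraints displayed above. It is a union
of rays and does not depend on $(p,q)$.

\begin{lemma}\label{lem::cone}
The singular set of {\upshape(\ref{pro::homo})} is
$\widetilde\Theta\cap\{\tilde q=1\}$. A point $\tilde x\in\widetilde S$ with
$x_0>0$ lies in $\widetilde\Theta$ if and only if $x/x_0\in\Theta$.
\end{lemma}
\begin{proof}
By Euler's identity, the gradients of the active homogeneous constraints are
orthogonal to $\tilde x$. On $\{\tilde q=1\}$ we have
$\tilde x^T\nabla\tilde q=d\neq0$. So $\nabla\tilde q$ takes part in no linear
dependence with these gradients, which proves the first claim. If $x_0>0$, a
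vector orthogonal to $\tilde x$ is determined by its last $n$ entries. For the
active constraints, these entries are positive multiples of $\nabla h_i(x/x_0)$
and $\nabla g_j(x/x_0)$. This proves the second claim.
\end{proof}

\begin{theorem}\label{thm::rf}
The Jacobian relaxation of {\upshape(\ref{pro::homo})} has the following
properties.
\begin{enumerate}[\upshape (a)]
\item It is exact for an admissible pair if $\tilde p$ takes finitely many
values on $\widetilde\Theta\cap\{\tilde q=1\}$.
\item Let $(p,q)$ be admissible with $\tilde q>0$ on $\widetilde\Theta$. Then
the equivalences of Theorem \ref{thm::criterion} hold for
{\upshape(\ref{pro::homo})}. In particular, the relaxation is exact if
{\upshape(\ref{pro::homo})} has finitely many minimizers and none lies in
$\widetilde\Theta$.
\item Suppose that every irreducible component of $\Zar(S)$ has dimension at
least three, and that $\widetilde\Theta$ has finitely many rays in
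$\{x_0=0\}$. Then the relaxation is exact for all admissible pairs if and only
if $\Theta$ is finite.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Lemma \ref{lem::cone} and Corollary \ref{cor::finite}. In
(b), $\widetilde\Theta\cup\{0\}$ is a closed cone, so
$\widetilde\Theta\cap\{\tilde q=1\}$ is compact. Thus Theorem
\ref{thm::criterion} and Corollary \ref{cor::local} apply.

For (c), suppose first that $\Theta$ is finite. Then $\widetilde\Theta$ consists
of finitely many rays. Each meets $\{\tilde q=1\}$ at most once, so (a)
applies. If $\Theta$ is infinite, take $q=1$ and let $p$ be the objective $f$
of Theorem \ref{thm::failure}. The feasible set of (\ref{pro::homo}) is then
$\{1\}\times S$, and the pair is admissible. The singular set is
$\{1\}\times\Theta$, and the set of minimizers is $\{1\}\times Z$. If the
relaxation were exact, setting $x_0=1$ in the representation from Lemma
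\ref{lem::algebraic} would give $f\in P+\cI(\Theta\cup Z)$. This contradicts
Theorem \ref{thm::failure}.
\end{proof}

In \cite[Section 4.1]{GWZ}, Jacobian equations that are multiples of others are
discarded. This changes neither the ideal $I$ nor the set $Y$. So Theorem
\ref{thm::rf} also holds for that reduced relaxation, and part (a) contains the
exactness statement of \cite[Theorem 4.3]{GWZ}.

\subsection{Examples}

\begin{example}
Let $n\ge3$, and let $S$ be the union of two unit spheres, given by the single
equation
\[
(|x|^2-1)(|x|^2-2x_1)=0.
\]
The singular set is the $(n-2)$-dimensional sphere
$\Theta=\{x_1=\frac12,\ |x|^2=1\}$. The two complex quadrics meet transversally
everywhere on $\Zar(\Theta)$. Every objective that is not constant on $\Theta$
takes infinitely many values on it.
\begin{itemize}
\item For $n=3$, the relaxation is exact for every objective, by Corollary
\ref{cor::surface}. So Theorem \ref{thm::main} does not extend to dimension
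two.
\item For $n=4$, it is exact for every objective with finitely many minimizers,
by Corollary \ref{cor::local}. It fails for some objective whose minimizers are
all regular, by Theorem \ref{thm::main}.
\item For $n\ge5$, it fails even for some objective with a unique minimizer, by
Proposition \ref{prop::dim3}. It remains exact whenever the minimizers are
finite in number and regular. \hfill$\square$
\end{itemize}
\end{example}

\begin{example}
Exactness can also fail on surfaces. Minimize
\[
f=x_1^2+x_2^2+x_3^2-2x_1x_2-2x_1x_3-2x_2x_3\quad\text{subject to}\quad
x_1x_2x_3=0.
\]
On each coordinate plane $f$ is a square, and $f_{min}=0$. The set $Z$ consists
of the lines spanned by $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$. These vectors span
$\RR^3$, so every element of $\cI(Z)$ has order at least two at the origin. On
the $x_1$-axis, which lies in $\Theta$, we have $f=x_1^2$. Hence
$f\notin P+\cI(\Theta\cup Z)$, and the relaxation is not exact. The same
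argument applies after adding the constraint $1-|x|^2\ge0$. \hfill$\square$
\end{example}

\begin{example}
Compactness cannot be dropped from Corollary \ref{cor::local}. Take the single
constraint $x_3^2\ge0$ in $\RR^3$, so that $\Theta=\{x_3=0\}$. Let
$M=x_1^4x_2^2+x_1^2x_2^4-3x_1^2x_2^2+1$ be the Motzkin polynomial, and put
\[
f=(x_3-1)^2(M+1)+x_3^2(x_1^2+x_2^2).
\]
The only minimizer is the regular point $(0,0,1)$, and $f_{min}=0$. On $\Theta$
we have $f=M+1$. This is not SOS, because Motzkin's argument on the coefficient
of $x_1^2x_2^2$ \cite{Rez} does not involve the constant term. By Lemma
\ref{lem::algebraic}, the relaxation is not exact. \hfill$\square$
\end{example}

\end{document}
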